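# An elementary proof of transient frequency safety and stability under bilayered control in power grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the theorem of Zhang and Cortés on bilayered control of the nonlinear swing dynamics. The setting is theirs: constant power injections, an equilibrium with line angles smaller than $\pi/2$ in magnitude, a gain condition on the bottom-layer filters, and an initial state in a suitable sublevel set of the energy. We weight the filter term of the energy to match the filter equation, and buses may have zero inertia. The theorem states that the safe frequency intervals are invariant and reached in finite time, and that the state and all control signals converge. We obtain safety from the sign of one derivative, and convergence by multiplying the swing equation first by the frequencies and then by the angles. The proof uses no invariance principle, no uniqueness of solutions, and no continuity of the model predictive control law. The same estimates show that convergence is exponential.

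## I. Introduction

A power network recovering from a disturbance must return to equilibrium without letting the frequencies of critical buses trip their protections. The bilayered controller of Zhang and Cortés [1] serves both purposes. Its bottom layer is a sampled model predictive controller (MPC) followed by two filters, and its top layer is a real-time safety correction. The closed loop is nonsmooth, depends on past samples, and contains algebraic equations at buses without inertia. These features make the general theory of dynamical systems awkward to apply, so we look for a proof that only estimates along a given trajectory.

*Literature review:* The guarantees of the controller are the content of [1, Theorem IV.6]. The closest precursors are [2], for linearized dynamics, and [3], for the top layer alone with positive inertias. All three combine a barrier condition [4] with an energy function, cf. [5]. Safety is derived from Nagumo's boundary condition, which presupposes uniqueness of solutions. In [1], uniqueness is derived from the Lipschitz continuity of the top layer [3, Proposition 5.1] and from a parametric quadratic programming analysis of the MPC [1, Proposition IV.2, Lemma IV.3]. Convergence is derived from LaSalle's principle [6, Theorem 4.4]. That result concerns autonomous differential equations, so the held input and the algebraic equations call for a further argument.

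The device we use instead is classical. Multiplying a second-order equation by the displacement gives the virial identity of mechanics. It is combined with convexity in the study of damped gradient systems [7], [8], and it is a basic tool of the multiplier method for damped waves [9]. For power networks under distributed averaging control, a related Chetaev-type cross term yields strict Lyapunov functions [10], [11].

*Statement of contribution:* We prove every conclusion of [1, Theorem IV.6] using only the sign of a derivative, the tangent inequality for convex functions, and the Cauchy–Schwarz inequality. The energy function and its monotonicity are due to [1]–[3]. We add the observation that, because of its dead zone, the top layer has its total effort bounded by the initial energy. The virial identity then shows that the time average of the energy tends to zero. Since the energy is monotone, this proves convergence, and no strict Lyapunov function has to be constructed. The argument also covers the critical energy level and gives an exponential rate. As in [1], the statement presupposes an equilibrium, and its printed form has a mismatch of weights that must be resolved. We treat both ways of resolving it (Remark III.1), and show in Section V that neither point can be ignored.

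## II. Preliminaries

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and $A^\dagger$ for the Moore–Penrose pseudoinverse of a matrix $A$. Thus $AA^\dagger$ and $A^\dagger A$ are orthogonal projections, the first onto $\operatorname{range}(A)$. The boundary and closure of a set $\mathcal C$ are $\partial\mathcal C$ and $\mathcal C_{\rm cl}$. The point of $[a^{\min},a^{\max}]$ nearest to $a$ is $\operatorname{sat}(a;a^{\max},a^{\min})$. The sine acts entrywise on vectors.

*Graph theory:* Given a graph with $n$ vertices and $m$ oriented edges, its incidence matrix $D\in\mathbb R^{m\times n}$ maps values at the vertices to their differences across the edges.

## III. Problem statement

This section recalls the network model and the controller of [1].

### A. Power network

The network is a connected graph with $n$ buses and $m$ lines. Bus $i$ has inertia $M_i\geqslant0$, damping $E_i>0$, and constant injection $p_i$. Line $j$ has susceptance $b_j>0$. Let $M$, $E$, and $Y_b$ be the diagonal matrices of inertias, dampings, and susceptances. The line angles $\lambda\in\mathbb R^m$, with $\lambda(0)\in\operatorname{range}(D)$, and the frequency deviations $\omega\in\mathbb R^n$ obey

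$$\dot\lambda=D\omega, \tag{1a}$$

$$M\dot\omega=-E\omega-f+\alpha,\qquad f\triangleq D^TY_b\sin\lambda-p, \tag{1b}$$

where $\alpha$ is the control. Let $\Upsilon\triangleq(-\pi/2,\pi/2)^m$. The target equilibrium is a point $\lambda^\infty$ with

$$\lambda^\infty\in\Upsilon\cap\operatorname{range}(D),\qquad D^TY_b\sin\lambda^\infty=p. \tag{2}$$

### B. Bilayered controller

The control is $\alpha=\alpha_{BL}+\alpha_{TL}$. The bottom layer acts on a set $\mathcal I^u$ of buses and the top layer on a subset $\mathcal I^\omega\subseteq\mathcal I^u$. The signals of each layer are zero at all other buses.

Let $0=t^0<t^1<\cdots$ be sampling times tending to infinity. On $[t^w,t^{w+1})$, the MPC output $u_{MPC}$ is a constant obtained from a quadratic program. All we need to know about this program is that its constraints include [1, (6e)]

$$|u_{MPC,i}(t)|\leqslant\epsilon_i|\alpha_{BL,i}(t^w)|,\qquad t\in[t^w,t^{w+1}), \tag{3}$$

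for $i\in\mathcal I^u$. At these buses, the stability filter and the low-pass filter are

$$\hat u_{MPC,i}=\operatorname{sat}\big(u_{MPC,i};\ \epsilon_i|\alpha_{BL,i}|,\ -\epsilon_i|\alpha_{BL,i}|\big), \tag{4}$$

$$K_i\dot\alpha_{BL,i}=-\alpha_{BL,i}/\tau_i-\omega_i+\hat u_{MPC,i}. \tag{5}$$

Here $\epsilon_i,\tau_i>0$, and $K=\operatorname{diag}(K_i)$ is either $I$ or $M$, cf. Remark III.1.

Each bus $i\in\mathcal I^\omega$ has gains $\bar\gamma_i,\underline\gamma_i>0$, and safe bounds and thresholds $\underline\omega_i<\underline\omega_i^{\rm thr}<0<\bar\omega_i^{\rm thr}<\bar\omega_i$. With $v_i\triangleq E_i\omega_i+f_i-\alpha_{BL,i}$, the top layer is

$$\alpha_{TL,i}=\begin{cases}\min\Big\{0,\ \dfrac{\bar\gamma_i(\bar\omega_i-\omega_i)}{\omega_i-\bar\omega_i^{\rm thr}}+v_i\Big\}&\omega_i>\bar\omega_i^{\rm thr},\\[2mm] 0&\underline\omega_i^{\rm thr}\leqslant\omega_i\leqslant\bar\omega_i^{\rm thr},\\[1mm] \max\Big\{0,\ \dfrac{\underline\gamma_i(\underline\omega_i-\omega_i)}{\underline\omega_i^{\rm thr}-\omega_i}+v_i\Big\}&\omega_i<\underline\omega_i^{\rm thr}.\end{cases} \tag{6}$$

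A *solution* is a piecewise continuous $x=(\lambda,\omega,\alpha_{BL})$ on $[0,\infty)$ that satisfies (1) and (3)–(6), with $\lambda$, $M\omega$, and $K\alpha_{BL}$ continuous and piecewise $C^1$. Derivatives are taken from the right at break points, and a derivative with coefficient zero is read as zero.

### C. Energy function

Define

$$U(\lambda)\triangleq\sum_{j=1}^m b_j\int_{\lambda_j^\infty}^{\lambda_j}(\sin s-\sin\lambda_j^\infty)\,ds,\qquad \bar V\triangleq U+\tfrac12\omega^TM\omega+\tfrac12\alpha_{BL}^TK\alpha_{BL}. \tag{7}$$

By (2), $f=D^T\nabla U$. The sine is strictly increasing on $[-\pi/2,\pi/2]$, so on $\Upsilon_{\rm cl}$ the function $U$ is convex, and positive except for $U(\lambda^\infty)=0$. Let

$$c\triangleq\min_{\partial\Upsilon}U>0,\qquad \mathcal T_\rho\triangleq\{x\mid\lambda\in\Upsilon_{\rm cl},\ \bar V(x)\leqslant\rho c\}.$$

**Remark III.1.** *(Correspondence with the original statement).*

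(a) In [1], the condition $\|DL^\dagger p\|_\infty<1$, with $L=D^TY_bD$, is used only to assert that the point (2) exists, cf. also [3, (6)]. The energy and its level sets are undefined without this point. We therefore assume (2) itself, whether or not that condition holds.

(b) The low-pass filter has $K=I$ in [1, (13)] and $K=M$ in [1, (15)], while the energy in [1] has $K=M$. The derivative of the energy displayed there requires the same $K$ in the filter and in the energy. We cover both choices.

(c) The line flows in $v_i$ are printed in [1] as $\sin(Y_b\lambda)$. We read them as $Y_b\sin\lambda$, because the proof there identifies them with the flows in (1b).

(d) The hypothesis $x(0)\in\mathcal T$ in [1] carries no subscript, and the convergence claim is made for $0<\rho<1$. We allow every $0<\rho\leqslant1$. •

## IV. Safety and stability of the closed loop

### A. Main result

**Theorem IV.1.** *(Safety and convergence under bilayered control, cf. [1, Theorem IV.6]).* Assume (2), and let $\epsilon_i\tau_i<1$ for all $i\in\mathcal I^u$. Every solution with $x(0)\in\mathcal T_\rho$, where $0<\rho\leqslant1$, has the following properties.

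(i) If $i\in\mathcal I^\omega$ and $\omega_i$ starts in $[\underline\omega_i,\bar\omega_i]$, then it never leaves this interval.

(ii) If $i\in\mathcal I^\omega$ and $\omega_i$ starts outside $[\underline\omega_i,\bar\omega_i]$, then it approaches the interval monotonically, enters it in finite time, and remains there.

(iii) The state remains in $\mathcal T_\rho$ and converges to $x^\infty\triangleq(\lambda^\infty,\mathbf 0,\mathbf 0)$. The signals $\alpha$, $\alpha_{TL}$, $\alpha_{BL}$, $\hat u_{MPC}$, and $u_{MPC}$ converge to zero.

*Proof.* *Step 1: safety.* Let $i\in\mathcal I^\omega$. By (1b) and (6), the quantity $M_i\dot\omega_i=\alpha_{TL,i}-v_i$ is negative when $\omega_i>\bar\omega_i$ and positive when $\omega_i<\underline\omega_i$. If $M_i=0$, neither case can occur. If $M_i>0$, the distance from $\omega_i$ to $[\underline\omega_i,\bar\omega_i]$ is continuous and decreases whenever it is positive, so it never increases. This proves (i), and all of (ii) except entry in finite time.

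*Step 2: multiplying by the frequencies.* Let $\mu>0$ be the smallest of the numbers $E_i$, $1/\tau_i-\epsilon_i$, $\bar\omega_i^{\rm thr}$, and $-\underline\omega_i^{\rm thr}$. The signal $\alpha_{TL,i}$ opposes $\omega_i$ in sign and vanishes for $|\omega_i|\leqslant\mu$, so $\omega_i\alpha_{TL,i}\leqslant-\mu|\alpha_{TL,i}|$. Also, $|\hat u_{MPC,i}|\leqslant\epsilon_i|\alpha_{BL,i}|$ by (4). Multiplying (1b) by $\omega_i$ and (5) by $\alpha_{BL,i}$ therefore gives, at every bus,

$$M_i\omega_i\dot\omega_i\leqslant\omega_i(\alpha_{BL,i}-f_i)-\mu\big(\omega_i^2+|\alpha_{TL,i}|\big), \tag{8a}$$

$$K_i\alpha_{BL,i}\dot\alpha_{BL,i}\leqslant-\omega_i\alpha_{BL,i}-\mu\alpha_{BL,i}^2. \tag{8b}$$

Summing over the buses and adding $\dot U=\omega^Tf$, we get

$$\dot{\bar V}\leqslant-\mu\big(\|\omega\|^2+\|\alpha_{BL}\|^2+\|\alpha_{TL}\|\big). \tag{9}$$

Hence $U\leqslant\bar V\leqslant\rho c\leqslant c$ at all times. Since $|\sin\lambda_j^\infty|<1$, the $j$th summand of $U$ keeps growing as $|\lambda_j|$ passes $\pi/2$. So $U>c$ on a thin shell just outside $\Upsilon_{\rm cl}$, which $\lambda$ cannot cross. Thus $x$ stays in $\mathcal T_\rho$, and in particular $\bar V\geqslant0$. By (9), $\|\omega\|^2$, $\|\alpha_{BL}\|^2$, and $\|\alpha_{TL}\|$ are integrable on $[0,\infty)$.

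*Step 3: multiplying by the angles.* Let $\phi\triangleq D^\dagger(\lambda-\lambda^\infty)$. By (1a) and (2), $D\phi=\lambda-\lambda^\infty$ and $\|\dot\phi\|\leqslant\|\omega\|$. Convexity gives $U\leqslant(\lambda-\lambda^\infty)^T\nabla U=\phi^Tf$. Substituting for $f$ from (1b),

$$\begin{aligned}\bar V+\frac{d}{dt}\big(\phi^TM\omega\big)&\leqslant\big(\dot\phi+\tfrac12\omega\big)^TM\omega+\tfrac12\alpha_{BL}^TK\alpha_{BL}+\phi^T(\alpha-E\omega)\\ &\leqslant C\big(\|\omega\|+\|\alpha_{BL}\|+\|\alpha_{TL}\|\big)\end{aligned} \tag{10}$$

for a constant $C$, because $\phi$, $M\omega$, and $K\alpha_{BL}$ are bounded on $\mathcal T_\rho$. Integrate over $[0,t]$. The term $\phi^TM\omega$ is bounded, and the integral of the right-hand side is $O(1+\sqrt t)$ by Step 2 and the Cauchy–Schwarz inequality. Since $\bar V$ is nonincreasing,

$$t\,\bar V(x(t))\leqslant\int_0^t\bar V(x(s))\,ds=O(1+\sqrt t).$$

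Therefore $\bar V\to0$.

*Step 4: the remaining signals.* By (7) and the compactness of $\Upsilon_{\rm cl}$, we have $\lambda\to\lambda^\infty$, and $f$, $M\omega$, and $K\alpha_{BL}$ tend to zero. This settles the buses with $M_i>0$. If $M_i=0$ and $K_i=1$, then (8a) gives $\mu|\omega_i|\leqslant|\alpha_{BL,i}-f_i|\to0$. If $M_i=K_i=0$, the sum of (8a) and (8b) gives $\mu\|(\omega_i,\alpha_{BL,i})\|\leqslant|f_i|\to0$. Hence $x\to x^\infty$.

After a finite time, then, each $\omega_i$ with $i\in\mathcal I^\omega$ stays between its thresholds. This completes (ii) and makes $\alpha_{TL}$ eventually zero, so $\alpha\to\mathbf 0$. Finally, $u_{MPC}$ and $\hat u_{MPC}$ tend to zero by (3) and (4). ∎

### B. Convergence rate and existence of solutions

The proof above does not depend on anything in this subsection. Keeping track of its constants gives a rate.

**Corollary IV.2.** *(Exponential convergence).* Under the hypotheses of Theorem IV.1, there are $A,\kappa>0$ such that

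$$\|x(t)-x^\infty\|^2\leqslant Ae^{-\kappa t}\,\bar V(x(0)),\qquad t\geqslant0.$$

These constants do not depend on the initial state, the sampling times, or the MPC outputs.

*Proof.* The Hessian of $U$ at $\lambda^\infty$ is positive definite, and $U$ is positive elsewhere on the compact set $\Upsilon_{\rm cl}$. Hence $U\geqslant\sigma\|\lambda-\lambda^\infty\|^2$ on $\Upsilon_{\rm cl}$ for some $\sigma>0$. Fix $s\geqslant0$ and put $V_s\triangleq\bar V(x(s))\leqslant c$. From time $s$ on, the vectors $\phi$, $M\omega$, and $K\alpha_{BL}$ are $O(\sqrt{V_s})$, and so is the constant $C$ in (10). By (9), the integrals of $\|\omega\|^2$, $\|\alpha_{BL}\|^2$, and $\|\alpha_{TL}\|$ over $[s,\infty)$ are at most $V_s/\mu$. Integrating (10) over $[s,s+T]$ now gives

$$T\,\bar V(x(s+T))\leqslant C'(1+\sqrt T)\,V_s,$$

where $C'$ depends only on the network, $K$, and $\mu$. For a fixed large $T$, the energy is thus at least halved every $T$ units of time. The bounds of Step 4 and the Lipschitz continuity of $f$ in $\lambda$ give $\|x-x^\infty\|^2=O(\bar V)$, and the claim follows. ∎

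**Remark IV.3.** *(Solutions exist).* The theorem applies to every solution. To see that solutions exist when $\epsilon_i\tau_i<1$, fix a sampling interval, on which $u_{MPC}$ is a constant.

If $M_i=0$, then (1b) and (6) amount to $\omega_i=S_i\big((\alpha_{BL,i}-f_i)/E_i\big)$. Here $S_i$ is the saturation to $[\underline\omega_i,\bar\omega_i]$ for $i\in\mathcal I^\omega$, and the identity otherwise. If also $K_i=0$ and $i\in\mathcal I^u$, substitute this in (5). The right-hand side then decreases in $\alpha_{BL,i}$ at rate at least $1/\tau_i-\epsilon_i$, so it has a unique root, which is Lipschitz in $f_i$. The algebraic variables are therefore Lipschitz functions of the other variables.

The map (6) is locally Lipschitz, since it vanishes near any state where $\omega_i$ equals a threshold. It also satisfies $|\alpha_{TL,i}|\leqslant|v_i|+\bar\gamma_i+\underline\gamma_i$. We are left with a locally Lipschitz differential equation of linear growth. It has a unique solution on the whole interval, and these pieces can be concatenated. When $K_i=0$, the sample in (3) is taken just before the update to avoid an algebraic loop, and Step 4 is unchanged. •

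## V. Examples

Two examples show that items (a) and (b) of Remark III.1 are needed for the statement to be true.

**Example V.1.** *(The equilibrium must be assumed).* Dörfler, Chertkov, and Bullo [12], who proposed the condition $\|DL^\dagger p\|_\infty<1$, also gave counterexamples to its sufficiency on cycles. Sufficient conditions valid on general graphs can be found in [13]. The following example is of the kind given in [12].

Take a cyclically oriented 5-cycle with $Y_b=I$, so that $\operatorname{range}(D)$ consists of the vectors with zero sum. Let $z=(1,1,-1,-\tfrac12,-\tfrac12)$ and $p=rD^Tz$ with $0<r<1$. Then $DL^\dagger p=rz$, so the condition holds. Any $\lambda\in\Upsilon$ with $D^T\sin\lambda=p$ has $\sin\lambda_j=rz_j+s$ for a common $s$ with $|s|\leqslant1-r$. As $r\to1$, the sum $\sum_j\lambda_j$ tends to $\pi/6$, uniformly in $s$. For $r$ near $1$, no point satisfies (2). •

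**Example V.2.** *(The weights must match).* Suppose the filter (5) has $K=I$ while the energy (7) has $K=M$. Let a bus $i\in\mathcal I^u$ have $M_i=9$, $E_i=\tau_i=1$, and $\epsilon_i=\tfrac12$. Start from $\lambda=\lambda^\infty$, $\omega_i=-4a$, and $\alpha_{BL,i}=a$, with all other entries of $\omega$ and $\alpha_{BL}$ equal to zero. For small $a>0$, the top layer is inactive and $\rho\triangleq\bar V(x(0))/c<1$. Whatever the MPC output, at $t=0$ we have

$$\dot{\bar V}=-20a^2+9a\,(3a+\hat u_{MPC,i})\geqslant\tfrac52a^2>0.$$

The state leaves $\mathcal T_\rho$ immediately. •

## VI. Conclusions

We have proved the safety and convergence guarantees of the bilayered controller by direct estimates along trajectories, given the equilibrium (2), the condition $\epsilon_i\tau_i<1$, and an initial state in $\mathcal T_1$. The convergence of the state rests on two features of the controller: the top layer opposes the frequency and has a dead zone, and the filtered MPC input is dominated by the damping of the low-pass filter. Both are inequalities at a single instant, which is why sampling and zero inertia need no further theory. Whether a similar argument can handle delays in the two layers is left open.
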